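# Coupling with a Single Message and Speculative Decoding without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob hold distributions $\mathcal P$ and $\mathcal Q$ on $n$ items, at total variation distance $\delta$. They want samples $a\sim\mathcal P$ and $b\sim\mathcal Q$ that rarely differ. Public randomness alone gives $\Pr[a\ne b]\le 2\delta$. Daliri, Musco and Suresh showed that a conversation of $O(\log(n/\epsilon))$ expected bits gives $\delta+\epsilon$, which is within $\epsilon$ of optimal.

What if Bob is not allowed to reply? This is the natural constraint in speculative decoding. We determine the expected length of the best single message, up to a constant factor, for guarantees of the form $\Pr[a\neq b]\le(1+\gamma)\delta+\epsilon$ with $\gamma$ bounded below $1$.

Replacing the factor $2$ by any constant in $(1,2)$ takes $\Theta(\log^2 n)$ bits. Achieving $\delta+\epsilon$ takes $\Theta(\log^3(1/\epsilon))$ bits for all $n\ge1/\epsilon$. Achieving exactly $\delta$ takes $n\log_2 n\pm O(n)$ bits, even though the probabilities are arbitrary real numbers. In all of our protocols, both samples have exactly the required distributions.

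## 1 Introduction

We study a two-party sampling problem. Alice knows a distribution $\mathcal P$ on $[n]=\{1,\dots,n\}$, Bob knows a distribution $\mathcal Q$, and they share a random seed. They must output $a\sim\mathcal P$ and $b\sim\mathcal Q$ while keeping $\Pr[a\ne b]$ small. No coupling can do better than $\delta=D_{\mathrm{TV}}(\mathcal P,\mathcal Q)$. The following is known about approaching this value.

**Fact 1** ([1, 2, 3]). *Without communication, Alice and Bob can achieve $\Pr[a\ne b]\le 2\delta/(1+\delta)$, and this is optimal in the worst case. With $O(\log(n/\epsilon))$ expected bits of two-way communication, they can achieve $\Pr[a\ne b]\le\delta+\epsilon$.*

The second statement is due to Daliri, Musco and Suresh [3]. Their protocol relies on interaction: after rejecting Alice's sample, Bob proposes replacements until she approves one. The one-way alternative they describe sends a discretization of all of $\mathcal P$, at a cost of $O(n\log(n/\epsilon))$ bits. We ask how long a single message from Alice to Bob has to be.

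### 1.1 Motivation

In speculative decoding [4, 5], Alice is a small model that drafts tokens, Bob is a large model that checks them, and each disagreement ends a run of accepted tokens. As noted in [3], information in this setting flows from Alice to Bob. Communication-free coupling makes the output independent of the drafter, but can double the rate of rejections. It is natural to ask how much Bob must hear from the drafter to win back that factor of two.

The question is also concrete when the two models run on different machines. Sending a full distribution for every drafted token uses bandwidth, while asking the drafter for help after a rejection adds a round trip. A one-way protocol can be run independently at each drafted position, with all messages sent alongside the draft. To keep decoding lossless, we insist that $b\sim\mathcal Q$ holds exactly.

### 1.2 Our Contributions

Call a one-way protocol a *$(\gamma,\epsilon)$-protocol* if, for all $\mathcal P$ and $\mathcal Q$, it outputs $a\sim\mathcal P$ and $b\sim\mathcal Q$ with

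$$\Pr[a\ne b]\le(1+\gamma)\delta+\epsilon .$$

Its *cost* is the expected length of Alice's message, in the worst case over $\mathcal P$. Let $C(n,\gamma,\epsilon)$ be the infimum of the costs of such protocols. Logarithms are base two, and $1/0=\infty$.

**Theorem 2.** *For each $\gamma_0\in(0,1)$ there is an $N_0$ such that the following holds. Let $0\le\gamma\le\gamma_0$ and $\epsilon\ge0$, and set*

$$N=\min(n,1/\epsilon),\qquad t=\min\Big(N,\ \log\frac{2}{\gamma+\epsilon}\Big).$$

*If $N\ge N_0$, then, with constants depending only on $\gamma_0$,*

$$C(n,\gamma,\epsilon)=\Theta\Big(t\,\log N\,\log\frac{2N}{t}\Big).$$

For exactly optimal coupling we also find the leading constant.

**Theorem 3.** *$C(n,0,0)=n\log n\pm O(n)$.*

The main cases are as follows.

| Bound on $\Pr[a\ne b]$ | Bits in one message |
|---|---|
| $2\delta$ | $0$ (Fact 1) |
| $c\,\delta$, for fixed $1<c<2$ | $\Theta(\log^2 n)$ |
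| $\delta+\epsilon$, for $n\ge1/\epsilon$ | $\Theta(\log^3(1/\epsilon))$ |
| $\delta$ | $n\log n\pm O(n)$ |

So a factor of $1.99$ is as expensive as a factor of $1.01$, up to constants. At $\epsilon=1/n$, forbidding replies raises the cost from the $O(\log n)$ of Fact 1 to $\Theta(\log^3n)$, which is still far below the cost of sending $\mathcal P$.

The protocols must overcome two difficulties. First, $\delta$ can be arbitrarily small, and Alice must decide how precisely to describe $\mathcal P$ without knowing $\mathcal Q$. We observe that her own sample gives a lower bound on $\delta$ that is valid whenever Bob rejects it. Second, a short sketch is sometimes decoded incorrectly without Bob noticing, which biases his sample. We cancel this bias exactly.

Our bounds concern expected communication, as in [3]. We do not optimize running time or bound the length of the longest message. Both would be interesting to study.

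### 1.3 Related Work

Communication-free coupling is analyzed in [1, 2, 3]. Systems for distributed speculative decoding reduce traffic by quantizing or truncating the draft distribution [6, 7], or by sending information back to the drafter after a rejection [8]. Lee [9] studies coupling with exact marginals when the limited resource is the number of samples. We know of no earlier one-way protocol that achieves a factor $c<2$ for all pairs with polylogarithmic communication, and of no matching lower bounds.

Technically, the closest work is on the *universal relation*, where Bob must find a coordinate on which two distinct $n$-bit strings differ. Jowhari, Sağlam and Tardos [10] solve it with sparse recovery at geometrically spaced sampling rates, and our sketch has the same layout. Kapralov, Nelson, Pachocki, Wang, Woodruff and Yahyazadeh [11] show that its one-way complexity with failure probability $2^{-t}$ is $\Theta(\min\{n,t\log^2(n/t)\})$.

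Our lower bound uses the encoding argument of [11], including its idea of controlling adaptive queries by random deletions. We add a reduction from coupling and a hierarchy of weights. The hierarchy makes coupling harder than the universal relation, by a factor of up to $\log n$, when $t$ approaches $n$.

The samplers of [10, 11] have a small probability of undetected error, and turnstile samplers with exactly correct output distributions need linear space [12]. They therefore cannot be used as black boxes here. Our correction combines the usual unbiased estimator for a noisy bit with added noise that absorbs negative weights. A similar use of noise appears in the simulation of non-signaling distributions [13]. The Poisson process that we use is standard; see [2].

## 2 Preliminaries

**Notation.** We write $p_i,q_i$ for the probabilities of item $i$, and $(x)_+=\max(x,0)$. We assume $n\ge2$. We take $N_0\ge1/(1-\gamma_0)$, so that $\gamma+\epsilon\le1$ and $t\ge1$.

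**Total Variation Distance.** Recall that $\delta=\sum_i(q_i-p_i)_+=\sum_i(p_i-q_i)_+$. Let $\mathcal P\wedge\mathcal Q$ be the vector with entries $\min(p_i,q_i)$. When $\delta>0$, the *residual distribution* $\mathcal Q'$ has entries $(q_i-p_i)_+/\delta$, so

$$\mathcal Q=\mathcal P\wedge\mathcal Q+\delta\mathcal Q'. \tag{1}$$

Both lower bounds use the fact that, in a good coupling, a disagreement usually reveals an item with $q_i>p_i$.

**Lemma 4.** *If $a\sim\mathcal P$ and $b\sim\mathcal Q$, then $\Pr[a\ne b\text{ and }q_b\le p_b]\le\Pr[a\ne b]-\delta$.*

*Proof.* Sum the inequality $\Pr[b=i,\ a\ne i]\ge q_i-p_i$ over all $i$ with $q_i>p_i$. ∎

**Messages.** We regard all randomness as part of the public seed. For each seed, Alice's possible messages must form a prefix-free set. By the source coding theorem, any such encoding of a uniformly random element of a set $\mathcal F$, independent of the seed, has expected length at least $\log|\mathcal F|$.

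An integer $K\ge0$ can be sent with $O(\log(K+2))$ bits. A vector $x\in\mathbb Z_{\ge0}^n$ can be sent by giving $K=\|x\|_1$ and then its index among the $\binom{K+n-1}{n-1}$ possibilities. The number of bits is at most

$$O(\log(K+2))+\min\big\{K\log n,\ n\log(e(1+K/n))\big\}. \tag{2}$$

## 3 Optimal Coupling with a Single Message

As a warm up we prove Theorem 3. The construction is also the basis for Section 4.

### 3.1 Drafts and Darts

**The Draft.** The seed contains independent uniform pairs $(i_1,h_1),(i_2,h_2),\dots$ in $[n]\times[0,1]$. As in Weighted MinHash, Alice takes the first pair with $h_k\le p_{i_k}$. We call it the *draft* and write it as $(a,h)$. Its index has mean $n$, so sending it costs $O(\log n)$ expected bits.

Bob *accepts* if $h\le q_a$ and *rejects* otherwise. Thus $\Pr[\text{accept},\,a=i]=\min(p_i,q_i)$ and $\Pr[\text{reject}]=\delta$. Alice knows the margin $g=p_a-h$, which satisfies

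$$\Pr[g\le x]\le nx\ \text{ for all }x\geq 0,\qquad\qquad g<\delta\ \text{ whenever Bob rejects}. \tag{3}$$

The second property holds because rejection gives $g<p_a-q_a$.

**The Darts.** The seed also contains an independent Poisson process of unit intensity on $[n]\times(0,\infty)\times(0,\infty)$. Its points are *darts*, and their coordinates are an item, a height and an arrival time. A dart with item $i$ is *Alice's* if its height is at most $p_i$, and *Bob's* if its height is at most $q_i$. It is *surplus* if it is Bob's but not Alice's.

Bob's darts arrive at rate $1$, with items drawn from $\mathcal Q$. Surplus darts arrive at rate $\delta$, with items drawn from $\mathcal Q'$. In both cases the items are independent of the arrival times. Darts that belong only to Alice arrive at rate $\delta$, independently of Bob's darts.

Let $x(T),y(T)\in\mathbb Z_{\ge0}^n$ count Alice's and Bob's darts of each item up to time $T$. The vector $x(T)$ tells Bob exactly which darts up to time $T$ are Alice's: for each item $i$, they are the lowest $x_i(T)$.

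**The Horizon.** Let $u$ be public and uniform on $[0,1)$, and define checkpoints $T_j=2^{j+u}$ for $j\in\mathbb Z$. Among the darts with item $i$ that arrive by time $T$ and have height above $p_i$, let the lowest have height $p_i+g_i(T)$. Set $G(T)=\sum_ig_i(T)$. Alice computes

$$J=\min\{j\ge0:\ G(T_j)\le g\}.$$

**Claim 5.** *(a) If Bob rejects, a surplus dart arrives by time $T_J$. (b) The pair $(u,J)$ is independent of Alice's darts. (c) The variable $\Delta=(J-2\log n)_+$ satisfies $\mathbb E[\Delta^2]=O(1)$.*

*Proof.* If no surplus dart arrives by time $T_J$, then $g_i(T_J)\ge(q_i-p_i)_+$ for all $i$. Hence $g\ge G(T_J)\ge\delta$, and Bob accepts by (3). This proves (a).

Part (b) holds because $J$ depends only on $u$, the draft, and the darts that are not Alice's.

For (c), each $g_i(T)$ is exponential with mean $1/T$, so $\mathbb E[G(T_j)]\le n2^{-j}$. If $J>j\geq 0$, then $g\le2^{-j/2}$ or $G(T_j)>2^{-j/2}$. By (3) and Markov's inequality,

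$$\Pr[J>j]\le2n2^{-j/2}=2\cdot2^{-(j-2\log n)/2}.$$

So $\Delta$ has an exponential tail, with absolute constants. ∎

> **Protocol 1: Optimal One-Way Coupling**
>
> **Alice:** Send the index of the draft, $J$, and $x(T_J)$. Return $a$.
>
> **Bob:** On acceptance, return $a$. On rejection, return the item of the first surplus dart.

*Proof of the upper bound in Theorem 3.* By Claim 5(a), Bob can identify the first surplus dart whenever he rejects. Its item has distribution $\mathcal Q'$ and is independent of the draft. So $b\sim\mathcal Q$ by (1), and $\Pr[a\ne b]\le\delta$.

Given $(u,J)$, the mean of $\|x(T_J)\|_1$ is $T_J\le2n^22^{\Delta}$, by Claim 5(b). By (2) and Jensen's inequality, the cost is at most

$$n\,\mathbb E\big[\log(1+2n2^\Delta)\big]+O(n)\le n\log n+O(n).\qquad∎$$

### 3.2 Optimality of the Protocol

*Proof of the lower bound in Theorem 3.* Let $\mathcal G$ be the set of distributions whose entries are multiples of $1/n^2$. Let $\mathcal F\subseteq\mathcal G$ consist of those with all entries at most $2/n$. A sum of $n$ independent uniform elements of $\{0,\dots,2n\}$ is symmetric and unimodal, so its most likely value is $n^2$. Therefore

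$$|\mathcal F|\ge(2n+1)^n/(2n^2+1).$$

Consider a $(0,0)$-protocol. By Lemma 4, almost every seed has the following property for all of the finitely many pairs in $\mathcal F\times\mathcal G$: we have $q_b>0$, and $a\ne b$ implies $q_b>p_b$.

Fix such a seed. Let $\mathcal F'\subseteq\mathcal F$ be a nonempty class of inputs on which Alice sends the same message and returns the same item $a$. Put $\mu_i=\max_{\mathcal P\in\mathcal F'}p_i$.

We claim that $\sum_{i\ne a}\mu_i<1$. Otherwise some $\mathcal Q\in\mathcal G$ has $q_a=0$ and $q_i\le\mu_i$ for all $i$. On this input Bob returns the same item $b\ne a$ for every $\mathcal P\in\mathcal F'$. Then $q_b>\mu_b$, a contradiction.

It follows that each $\mathcal P\in\mathcal F'$ has $\sum_{i\ne a}(\mu_i-p_i)<p_a\le2/n$. The nonnegative integers $n^2(\mu_i-p_i)$, for $i\ne a$, determine $\mathcal P$ and sum to at most $2n$. So $|\mathcal F'|\le\binom{3n-1}{n-1}\le2^{3n}$.

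Alice's message, followed by $\lceil\log n\rceil+3n$ more bits, thus identifies any element of $\mathcal F$. The cost is at least $\log|\mathcal F|-O(n)\ge n\log n-O(n)$. ∎

## 4 Near-Optimal Coupling via Sketching

We next prove the upper bound in Theorem 2. The main case is the following.

**Proposition 6.** *If $0<\gamma\le1/2$ and $t=\log(2/\gamma)\le n$, then $C(n,\gamma,0)=O(t\log n\log(2n/t))$.*

Around the time that the first surplus dart arrives, $x(T)$ and $y(T)$ differ in only a few darts. A short sketch then suffices to recover $x(T)$ from $y(T)$. Alice does not know when this happens, so she sends a sketch for every checkpoint up to her horizon.

Set $\eta=\gamma/2$ and $s=\lceil3t\rceil$, so that $(3/4)^s\le\gamma/2$. We use two tools.

- **Colors.** At most $B=\binom{2n+2s}{2s}$ integer vectors have $\ell_1$ norm at most $2s$. We can therefore color $\mathbb Z_{\ge0}^n$ greedily with $B$ colors so that distinct vectors within $\ell_1$ distance $2s$ get different colors. A color takes $O(t\log(2n/t))$ bits.
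- **Fingerprints.** For each $j\ge1$ and each $x\in\mathbb Z^n_{\ge0}$, the seed contains an independent infinite string $\phi_j(x)$ of fair bits.

The protocol also uses a constant $\kappa\le\gamma$ and a sample $Z$, both supplied by Claim 7 below.

> **Protocol 2: Sketched One-Way Coupling**
>
> **Alice:**
> 1. Send the index of the draft, $J$, and $x(T_0)$.
> 2. For $j=1,\dots,J$, send $K_j=\|x(T_j)\|_1$, the color of $x(T_j)$, and the first $\ell_j=j+\lceil\log(2(K_j+s+1)^2/\eta)\rceil$ bits of $\phi_j(x(T_j))$.
> 3. Return $a$.
>
> **Bob:**
> 1. On rejection, return $Z$.
> 2. On acceptance, look at Bob's first dart. If it arrives by time $1$ and is surplus, return its item with probability $\kappa/(1-1/e)$. In all other cases, return $a$.

Bob can carry out Step 2 because $T_0\ge1$ and $\kappa\le1/2<1-1/e$.

### 4.1 Main Analysis

Bob will not sample exactly from $\mathcal Q'$. It is enough that his error has a form he knows in advance.

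**Claim 7.** *There is a number $\kappa\in[0,\gamma]$, depending only on $\gamma$, such that Bob can compute an item $Z$ whose distribution, conditioned on rejection, is exactly $(1-\kappa)\mathcal Q'+\kappa\mathcal Q$.*

*Proof.* Condition on a rejected draft. This does not affect the darts, $u$, or the fingerprint strings.

**An Idealized Sampler.** Let $d^*$ be the first surplus dart and let $\tau$ be its arrival time. Define $j^*\in\mathbb Z$ by $T_{j^*-1}<\tau\le T_{j^*}$. Claim 5(a) gives $j^*\le J$. Let $\mathcal E$ be the event

$$\|x(T_{j^*})-y(T_{j^*})\|_1\le s .$$

This norm counts the darts up to time $T_{j^*}$ that belong to exactly one party.

Write $T_{j^*}=2^\xi\tau$. Because $u$ is uniform, $\xi$ is uniform on $[0,1)$ and independent of the darts. Given $\xi$, $\tau$ and the item of $d^*$, the number of counted darts other than $d^*$ is Poisson with mean

$$\delta\,2^\xi\tau+\delta\,(2^\xi-1)\tau=(2^{\xi+1}-1)\,\delta\tau .$$

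Here $\delta\tau$ is a standard exponential variable, independent of $\xi$ and of the item of $d^*$. A Poisson variable whose mean is $c$ times a standard exponential is at least $s$ with probability $(c/(1+c))^s$. Hence $\mathcal E$ is independent of the item of $d^*$, and

$$\Pr[\text{not }\mathcal E]=\int_0^1\big(1-2^{-\xi-1}\big)^s\,d\xi\le(3/4)^s\le\gamma/2 .$$

This probability does not depend on $\mathcal P$ or $\mathcal Q$.

Consider the following sampler.

- For each $k\ge1$, with probability $\eta/(k(k+1))$, return the item of Bob's $k$th dart. These probabilities sum to $\eta$.
- With the remaining probability $1-\eta$, return the item of $d^*$ if $\mathcal E$ holds, and a fresh sample from $\mathcal Q$ otherwise.

Its output has distribution $(1-\kappa)\mathcal Q'+\kappa\mathcal Q$, where $\kappa=1-(1-\eta)\Pr[\mathcal E]\le\gamma$. It remains to show that Bob can reproduce this distribution.

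**Decoding.** From $x(T_0)$, Bob can tell whether $\tau\le T_0$. If so, he knows $d^*$ and whether $\mathcal E$ holds, and he runs the idealized sampler. Suppose from now on that $\tau>T_0$, so that $1\le j^*\le J$.

For each $j\in\{1,\dots,J\}$, Bob looks for a vector $\hat x_j\in\mathbb Z_{\ge0}^n$ that has the announced norm and color and satisfies $\|\hat x_j-y(T_j)\|_1\le s$. There is at most one. He marks the darts up to time $T_j$ that would be surplus if $x(T_j)$ were equal to $\hat x_j$.

Call $j$ *live* if $\hat x_j$ exists, some dart is marked, and the earliest marked dart $d_j$ arrives in $(T_{j-1},T_j]$. For live $j$, let $I_j$ be the indicator that $\hat x_j=x(T_j)$.

If $j$ is live and $I_j=1$, then $j=j^*$, $d_j=d^*$, and $\mathcal E$ holds. Conversely, if $\mathcal E$ holds, then $j^*$ is live and $I_{j^*}=1$. So the second branch of the idealized sampler puts weight $I_j$ on each live dart $d_j$, and weight $1-\sum_jI_j$ on a fresh sample.

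**Cancelling False Matches.** Bob does not know the $I_j$, but he can estimate them without bias. Condition on the darts and $u$, so that only the fingerprints are random. Let $F_j$ indicate that the first $\ell_j$ bits of $\phi_j(\hat x_j)$ match those Alice sent, and let $\beta_j=2^{-\ell_j}$. The $F_j$ are independent, with $\mathbb E[F_j]=I_j+(1-I_j)\beta_j$.

With all indices ranging over live checkpoints, define

$$\hat I_j=\frac{F_j-\beta_j}{1-\beta_j},\qquad \omega_j=\hat I_j\prod_{j'<j}(1-\hat I_{j'}),\qquad \omega_\bot=\prod_{j}(1-\hat I_j).$$

By telescoping, $\omega_\bot+\sum_j\omega_j=1$. Since $\mathbb E[\hat I_j]=I_j$ and at most one $I_j$ is nonzero, independence gives $\mathbb E[\omega_j]=I_j$ and $\mathbb E[\omega_\bot]=1-\sum_jI_j$.

Bob gives his $k$th dart weight $\eta/(k(k+1))$ for every $k$. He adds $(1-\eta)\omega_j$ to the weight of each $d_j$, and gives a fresh sample weight $(1-\eta)\omega_\bot$. These weights sum to one, and their expectations are the probabilities used by the idealized sampler.

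We check that the weights are nonnegative. We have $0\le1-\hat I_j\le1/(1-\beta_j)$ and $\sum_j\beta_j\le1/2$. Thus $\omega_\bot\ge0$, and

$$\omega_j\ge-\frac{\beta_j}{\prod_{j'\le j}(1-\beta_{j'})}\ge-2\beta_j\ge-\frac{\eta}{(K_j+s+1)^2}.$$

The darts $d_j$ arrive in disjoint intervals, so they are distinct. Also, $d_j$ is Bob's $k$th dart for some $k\le\|y(T_j)\|_1\le K_j+s$. Its initial weight is therefore at least $\eta/(K_j+s+1)^2$, which covers the correction.

Bob draws $Z$ according to these weights. ∎

*Proof of Proposition 6.* Bob's first dart arrives by time $1$ and is surplus with probability $(1-1/e)\delta$, independently of the draft. So, after accepting, he switches to a sample from $\mathcal Q'$ with probability $\kappa\delta$. If $\delta=0$, he always returns $a$. Otherwise, by Claim 7, the distribution of $b$ is

$$(1-\kappa\delta)\,(\mathcal P\wedge\mathcal Q)+(1-\delta)\kappa\delta\,\mathcal Q'+\delta\big((1-\kappa)\mathcal Q'+\kappa\mathcal Q\big).$$

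Substitute (1) for $\mathcal Q$. The coefficient of $\mathcal P\wedge\mathcal Q$ becomes $1$, and that of $\mathcal Q'$ becomes

$$(1-\delta)\kappa\delta+\delta(1-\kappa)+\kappa\delta^2=\delta.$$

Hence $b\sim\mathcal Q$. A disagreement requires a rejection or a switch, so $\Pr[a\ne b]\le\delta+\kappa\delta\le(1+\gamma)\delta$.

Alice's first step costs $O(\log n)$ expected bits, by (2) and $T_0<2$. Checkpoint $j$ costs $O(t\log(2n/t)+j+\log(K_j+2))$ bits, and $\mathbb E[K_j\mid u,J]\le2^{j+1}$ by Claim 5(b). By Claim 5(c), the total cost is

$$O\big(\log n+\mathbb E[J]\cdot t\log(2n/t)+\mathbb E[J^2]\big)=O\big(t\log n\log(2n/t)+\log^2n\big).$$

The function $t\log(2n/t)$ is concave and is at least $\log n$ at $t=1$ and at $t=n$. So the first term dominates. ∎

### 4.2 Removing the Dependence on $n$

*Proof of the upper bound in Theorem 2.* First suppose that $n\le1/\epsilon$. Since $\delta\le1$, it suffices to give a $(\gamma',0)$-protocol with $\gamma'=\min(1/2,\gamma+\epsilon)$. Use Protocol 2 if $\log(2/\gamma')\le n$, and Protocol 1 otherwise.

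Now suppose that $n>1/\epsilon$. Set

$$K=\lceil16/\epsilon^2\rceil,\qquad n'=\lceil8K^2/\epsilon\rceil,\qquad \gamma'=\min(1/2,\ \gamma+\epsilon/2).$$

Give each public pair $(i_k,h_k)$ an independent uniform label in $[n']$. Alice keeps the first $K$ pairs with $h_k\le p_{i_k}$, and Bob keeps the first $K$ with $h_k\le q_{i_k}$. Let $\tilde{\mathcal P}$ and $\tilde{\mathcal Q}$ be the empirical distributions of their labels.

Using fresh randomness, they run Protocol 2 on $\tilde{\mathcal P},\tilde{\mathcal Q}$ with parameter $\gamma'$. Each party chooses uniformly among its kept pairs with the label it obtained, and returns that pair's item. The chosen pair is uniform among the party's $K$ pairs, so $a\sim\mathcal P$ and $b\sim\mathcal Q$.

Let $X$ and $X'$ count the pairs kept by Alice and by Bob that satisfy $h_k\le\min(p_{i_k},q_{i_k})$. Each party keeps an initial segment of the sequence of such pairs, so they share $\min(X,X')$ pairs. Both counts are binomial with mean $K(1-\delta)$, and so

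$$\mathbb E[\min(X,X')]\ge \mathbb EX-2\,\mathbb E(\mathbb EX-X)_+=\mathbb EX-\mathbb E|X-\mathbb EX|\ge K(1-\delta)-\sqrt K/2 .$$

Thus $\mathbb E[D_{\mathrm{TV}}(\tilde{\mathcal P},\tilde{\mathcal Q})]\le\delta+\epsilon/8$. The probability that two different kept pairs share a label is at most $2K^2/n'\le\epsilon/4$. Outside this event, equal labels give $a=b$. Therefore

$$\Pr[a\ne b]\le(1+\gamma')(\delta+\epsilon/8)+\epsilon/4\le(1+\gamma)\delta+\epsilon .$$

The cost is $O(t\log^2n')=O(t\log^2N)$. This is the claimed bound, because $t\le\log(2N)$ implies $\log(2N/t)=\Theta(\log N)$. ∎

## 5 A Matching Lower Bound

We finish the proof of Theorem 2 by showing that any $(\gamma,\epsilon)$-protocol has cost $C=\Omega(t\log N\log(2N/t))$.

Alice's message does not depend on $\mathcal Q$, so a decoder can replay Bob on many inputs. By setting $q_a=0$, the decoder forces a disagreement, and by Lemma 4 Bob then tends to reveal an item with $q_b>p_b$. We hide a long random string in $\mathcal P$ and recover much of it in this way.

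**Parameters.** First fix two constants that depend only on $\gamma_0$. Choose a positive integer $r$ such that

$$\min\big((1+\gamma_0)/2,\ 5\cdot2^{-x/2}\big)^r\le e^{-8x}\quad\text{for all }x\ge1 .$$

Then choose $L_0\ge e^{160r}$ such that $\gamma_0/(1-8/\sqrt{L_0})\le(1+3\gamma_0)/4$.

Let $N'=\min(n,\epsilon^{-1/2})$, so that $N'\ge\sqrt N$. Taking $N_0$ large, we may assume that $N'\ge16L_0^2$, that $\sqrt\epsilon\le(1-\gamma_0)/4$, and that $\log(2/\epsilon)\le\epsilon^{-1/4}$ if $\epsilon>0$. Then

$$N'/t\ge(N/t)^{1/4}\ge1 .$$

Indeed, either $N'=n=N$, or $N'=\epsilon^{-1/2}$ and $t\le\epsilon^{-1/4}$.

Put $k=\lceil t/(16L_0^2)\rceil$. Let $L$ be the largest power of two with $2kL^2\le N'$, and set $M=kL$ and $m=kL^2$. Since $k\le\min(2t,\,N'/(8L_0^2))$ and $8kL^2>N'$, we have

$$L\ge L_0,\qquad k=\Omega(t),\qquad\log L=\Omega(\log(2N/t)),\qquad\log m=\Omega(\log N). \tag{4}$$

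Finally, let $\theta=\gamma/(1-8/\sqrt L)+2m\epsilon$. Since $2m\epsilon\le\sqrt\epsilon$, we have both $\theta\le(1+\gamma_0)/2$ and $\theta\le3\sqrt{\gamma+\epsilon}\le5\cdot2^{-t/2}$. By the choice of $r$,

$$\theta^r\le e^{-8t}\le e^{-4k}. \tag{5}$$

### 5.1 The Hard Distributions

We use $D=1+\lfloor\log k/(3\log L)\rfloor$ *levels*, with weights $w_j=\frac12L^{-3(j-1)}$ for $j\in[D]$. These satisfy

$$\textstyle\sum_jw_j\le1,\qquad w_j\ge\frac1{2k},\qquad D\log L\ge\frac15\log m . \tag{6}$$

The hidden string is $z=(z^1,\dots,z^D)$, where each $z^j\in[L]^M$.

Alice's distribution is supported on $2m\le n$ items. There are $m$ *triggers*, each of probability $1/(2m)$. The other $m$ items are the *cells* $(v,c)\in[M]\times[L]$, with

$$2m\,p_{(v,c)}=1+\frac1L\sum_lw_l-\sum_lw_l\,\mathbf 1[z^l_v=c].$$

These values are nonnegative, and the cells have total probability $1/2$.

Suppose the decoder knows the levels before $j$, and knows $z^j_v$ for all $v$ outside a set $U\subseteq[M]$. Call $U$ *large* if $|U|\ge k\sqrt L/2$. For large $U$, the decoder builds an input for Bob by setting

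$$2m\,q_{(v,c)}=1+\frac1L\sum_lw_l-\sum_{l<j}w_l\mathbf 1[z^l_v=c]-w_j\mathbf 1[v\notin U,\ z^j_v=c]-\sum_{l>j}w_l .$$

These values are nonnegative and use only known symbols. Moreover,

$$2m\,(q_{(v,c)}-p_{(v,c)})=w_j\mathbf 1[v\in U,\ z^j_v=c]-\sum_{l>j}w_l\mathbf 1[z^l_v\ne c]. \tag{7}$$

The sum of (7) over all cells is $W=w_j|U|-(m-M)\sum_{l>j}w_l$, which the decoder knows. We have $W\le M/2$. We also have $m\sum_{l>j}w_l\le2w_jk/L\le4w_j|U|/L^{3/2}$, and $w_j|U|\ge\sqrt L/4$ by (6). Hence

$$\lfloor W\rfloor\ge(1-8/\sqrt L)\,w_j|U|>0. \tag{8}$$

The decoder completes $\mathcal Q$ by removing mass $W/(2m)$ from the triggers. Given an ordering of the triggers, it gives the first $\lfloor W\rfloor$ probability zero, lowers the next by $(W-\lfloor W\rfloor)/(2m)$, and leaves the rest unchanged.

By (7), $\delta\le w_j|U|/(2m)$, and every item with $q_i>p_i$ is a cell $(v,z^j_v)$ with $v\in U$. Any such item reveals a new symbol of $z$.

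**Probes.** To make a *probe*, run Alice on independent public seeds until her output $a$ is a trigger. Record the number of runs in unary, the item $a$, and her last message. Each run yields a trigger with probability $1/2$, so a probe has expected length at most $2C+\log m+3$.

Each probe also has its own public, uniformly random ordering of the triggers. To *query* the probe at $(j,U)$, move $a$ to the front of this ordering, build $\mathcal Q$ as above, and run Bob with the recorded seed and message. The query *succeeds* if $q_b>p_b$.

**Claim 8.** *For fixed $z$, $j$ and large $U$, the query fails with probability at most $\theta$.*

*Proof.* Consider a single run with an unconditioned seed, where $\mathcal Q$ is built from an independent uniform ordering. Let $S$ be the set of triggers given probability zero. Almost surely, $a\in S$ implies $b\ne a$. Applying Lemma 4 for each ordering gives

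$$\Pr[a\in S,\ q_b\le p_b]\le\frac{\gamma w_j|U|}{2m}+\epsilon .$$

Since $\Pr[a\in S]=\lfloor W\rfloor/(2m)$, inequality (8) gives $\Pr[q_b\le p_b\mid a\in S]\le\theta$.

Given the seed, the probability that $a\in S$ is $\lfloor W\rfloor/m$ if $a$ is a trigger, and zero otherwise. So conditioning on $a\in S$ gives the seed the same distribution as in a probe. Given that seed, the pair consisting of $S$ and the next trigger is uniform subject to $a\in S$, again as in a probe. The conditioned run therefore has the same distribution as the query. ∎

### 5.2 The Encoding Argument

The decoder's sets $U$ will depend on earlier answers, so Claim 8 does not apply to them directly. Following [11], we hide this dependence with random deletions. The next lemma is a pointwise version of their mutual information bound.

**Lemma 9.** *Let $U_0=[M]$. Obtain $U_{i+1}$ from $U_i$ by first deleting at most one element, chosen using only the past, and then keeping each remaining element independently with probability $e^{-1/k}$. Let $\nu_i$ be the distribution of a set containing each element of $[M]$ independently with probability $e^{-i/k}$. Then $\Pr[U_i=V]\le e^{2k}\,\nu_i(V)$ for every $V\subseteq[M]$.*

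*Proof.* Fix $i$ and $V$. For $0\le l\le i$, let $f_l(U)$ be the probability that $i-l$ rounds of random thinning alone turn $U$ into $V$. Then $f_0([M])=\nu_i(V)$ and $f_i(U)=\mathbf 1[U=V]$. For $l<i$, writing $\rho=e^{-(i-l)/k}$,

$$f_l(U)=\mathbf 1[V\subseteq U]\;\rho^{|V|}(1-\rho)^{|U\setminus V|}.$$

Deleting one element multiplies this by at most $1/(1-\rho)$. Averaging $f_{l+1}$ over one round of thinning gives $f_l$. So $\mathbb E[f_{l+1}(U_{l+1})]\le\mathbb E[f_l(U_l)]/(1-e^{-(i-l)/k})$. The product of these factors is at most

$$\prod_{d\ge1}\frac1{1-e^{-d/k}}\le\exp\Big(k\int_0^\infty-\ln(1-e^{-x})\,dx\Big)=e^{k\pi^2/6}\le e^{2k}.\qquad∎$$

*Proof of the lower bound in Theorem 2.* We encode a uniformly random $z$. The encoding begins with $r$ independent probes. The levels $j=1,\dots,D$ are then handled in order.

At level $j$, call a set $U$ *bad* if it is not large or if all $r$ probes fail at $(j,U)$. Starting from $U=[M]$, repeat the following $R=\lceil\frac k2\ln L\rceil$ times.

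1. If $U$ is bad, the encoder writes $0$. Otherwise it writes the index of the first probe that succeeds. The decoder queries that probe, learns $z^j_v$ for some $v\in U$, and deletes $v$ from $U$.
2. Using fresh public coins, each element of $U$ is kept with probability $e^{-1/k}$. The encoder writes $z^j_v$ for every $v$ that is dropped.

After the last round, the encoder writes the remaining symbols of $z^j$. The decoder always has the symbols needed for its next query, and always knows where the next field ends. So this is a prefix-free encoding of $z$.

Fix $z$, a level $j$, and a round $i\in\{0,\dots,R-1\}$. Once the probes and their seeds and orderings are fixed, so is the family of bad sets, and Lemma 9 applies. Under $\nu_i$, the expected size of a set is $Me^{-i/k}\ge k\sqrt L$. By a Chernoff bound, the set fails to be large with probability at most $e^{-k\sqrt L/8}\le e^{-4k}$. Averaging over the probes, and using Claim 8 and (5),

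$$\Pr[U_i\text{ is bad}]\le e^{2k}\big(e^{-4k}+\theta^r\big)\le2e^{-2k}\le\tfrac12 .$$

In expectation, then, at least $DR/2$ of the $DM$ symbols are learned from queries and never written. Each written symbol costs $\log L$ bits, and each round costs a further $\lceil\log(r+1)\rceil\le\frac14\log L$ bits. The expected length of the encoding must be at least $DM\log L$. Together with (6), this gives

$$r\,(2C+\log m+3)\ \ge\ \frac{DR}{4}\log L\ \ge\ \frac1{40}\,k\ln L\,\log m .$$

Since $\ln L\ge160r$ and $\log m\ge3$, the term $r(\log m+3)$ is at most half of the right-hand side. We conclude from (4) that

$$C\ \ge\ \frac{k\ln L\,\log m}{160\,r}=\Omega\Big(t\,\log N\,\log\frac{2N}t\Big).\qquad∎$$
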